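# A calculus proof of the integral formula for Heaviside neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kainen, Kůrková and Vogt represented each compactly supported, $(d+2)$-times continuously differentiable function of $d$ variables as an integral combination of Heavisides, with weights given by half-space integrals involving an iterated Laplacian. A short proof is given for every $d$. Its tools are Fubini's theorem, the divergence theorem on a ball and the fundamental theorem of calculus. No distribution theory, Green's function, or Fourier or Radon inversion is assumed. The proof also determines the constants, and it extends to functions whose derivatives of each order $j\le d+2$ are continuous and $O(\|\mathbf x\|^{-j-\varepsilon})$ for some $\varepsilon>0$.

**Keywords:** One-hidden-layer network, perceptron, Heaviside function, integral formula, iterated Laplacian, spherical mean, Euler operator.

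## 1 Introduction

When the sum over the hidden units of a threshold network is replaced by an integral, the output becomes

$$\int_{S^{d-1}\times\mathcal R} w(\mathbf e,b)\,\vartheta(\mathbf e\cdot\mathbf x+b)\,d\mathbf e\,db .$$

The representation problem asks for an output weight $w$ that makes this expression equal to a given $f(\mathbf x)$. Integral representations lead to approximation rates for finite networks (see, e.g., Barron [1]).

Carroll and Dickinson [2] and Ito [6] approached the problem through the Radon transform. Kůrková, Kainen and Kreinovich [10] gave an explicit weight for smooth compactly supported $f$ when $d$ is odd. Kainen, Kůrková and Vogt [8] stated a formula for all $d$, with a proof sketch resting on Green's functions from Courant and Hilbert [3]. They treated the subject in detail in [9].

We prove the theorem of [8] by evaluating the network integral directly. In polar coordinates centered at $\mathbf x$ it becomes the integral of an exact derivative over a half-line, and the endpoint term is a nonzero multiple of $f(\mathbf x)$.

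## 2 Preliminaries

### 2.1 Heaviside perceptrons

We keep the notation of [8]. The real line is $\mathcal R$, and the *Heaviside function* $\vartheta$ is the characteristic function of $[0,\infty)$. The unit sphere $S^{d-1}\subset\mathcal R^d$ carries surface measure, of total mass $\omega_d$. On $S^0=\{-1,1\}$ this is counting measure.

A *Heaviside perceptron* with direction $\mathbf e\in S^{d-1}$ and bias $b\in\mathcal R$ computes $\vartheta(\mathbf e\cdot\mathbf x+b)$. It vanishes exactly on the half-space

$$H^-_{\mathbf e,b}=\{\mathbf y\in\mathcal R^d:\mathbf e\cdot\mathbf y+b<0\}.$$

### 2.2 Spherical integrals and the Euler operator

The Laplacian is denoted by $\triangle$. For a fixed center $\mathbf x$ and a continuous $h:\mathcal R^d\to\mathcal R$, put

$$M_h(r)=\int_{S^{d-1}}h(\mathbf x+r\mathbf u)\,d\mathbf u,\qquad r\ge0 .$$

Then $M_h(0)=\omega_d h(\mathbf x)$. If $h$ is of class $C^j$ or has compact support, the same is true of $M_h$ on $[0,\infty)$.

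The *Euler operator* is $Dg(r)=rg'(r)$. For $g\in C^1[0,\infty)$ and $j=0,1,2,\dots$,

$$Dg(0)=0,\qquad r^jDg=(D-j)(r^jg).\tag{1}$$

## 3 Integral representation by a continuum of Heaviside perceptrons

### 3.1 The representation theorem

The following is Theorem 1 of [8], with its two cases written in one formula.

**Theorem 1** *For a positive integer $d$, put*

$$k_d=\tfrac{d+1}{2},\qquad \alpha(t)=1\qquad(d\text{ odd}),$$

$$k_d=\tfrac{d+2}{2},\qquad \alpha(t)=-t\log|t|+t,\quad\alpha(0)=0\qquad(d\text{ even}).$$

*There is a constant $a_d$ such that, for every compactly supported $f\in C^{d+2}(\mathcal R^d)$ and every $\mathbf x\in\mathcal R^d$,*

$$f(\mathbf x)=\int_{S^{d-1}\times\mathcal R}w_f(\mathbf e,b)\,\vartheta(\mathbf e\cdot\mathbf x+b)\,d\mathbf e\,db,\tag{2}$$

*where*

$$w_f(\mathbf e,b)=a_d\int_{H^-_{\mathbf e,b}}\triangle^{k_d}f(\mathbf y)\,\alpha(\mathbf e\cdot\mathbf y+b)\,d\mathbf y .$$

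We reduce the theorem to two identities in one variable.

**Proposition 1** *Let $g:[0,\infty)\to\mathcal R$ have compact support, and let $A,B\in\mathcal R$. For $g\in C^1[0,\infty)$ and $g\in C^2[0,\infty)$, respectively,*

$$\int_0^\infty Dg\,\frac{dr}{r}=-g(0),\qquad\int_0^\infty(A\log r+B)\,D^2g\,\frac{dr}{r}=A\,g(0).$$

**Proof.** The integrands are the derivatives of $g$ and of $(A\log r+B)\,rg'-Ag$, and $r\log r\to0$ as $r\to0$. □

**Proof of Theorem 1**

Fix $\mathbf x$ and write $k=k_d$. Let $I$ be the integral in (2), computed with $1$ in place of $a_d$. It suffices to show that $I=c_df(\mathbf x)$, where $c_d\ne0$ depends only on $d$.

*Step 1: integrate over the hidden units.* The quantity $I$ is the integral of $\triangle^kf(\mathbf y)\,\alpha(\mathbf e\cdot\mathbf y+b)$ over the triples $(\mathbf e,b,\mathbf y)$ with $-\mathbf e\cdot\mathbf x\le b<-\mathbf e\cdot\mathbf y$. On this region the integrand is bounded and has bounded support, so Fubini's theorem applies. Integration in $b$ gives

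$$I=\int_{\mathcal R^d}\triangle^kf(\mathbf y)\int_{S^{d-1}}\beta\big(\mathbf e\cdot(\mathbf x-\mathbf y)\big)\,d\mathbf e\,d\mathbf y,$$

where $\beta(s)=0$ for $s\le0$, while for $s>0$

$$\beta(s)=\int_{-s}^0\alpha(t)\,dt=\begin{cases}s&(d\text{ odd}),\\ \frac12s^2\log s-\frac34s^2&(d\text{ even}).\end{cases}$$

By orthogonal invariance, the integral over the sphere equals $\int_{e_1>0}\beta(re_1)\,d\mathbf e$, where $r=\|\mathbf x-\mathbf y\|$ and $e_1$ is the first coordinate of $\mathbf e$. For odd $d$ this is $Ar$, with $A=\int_{e_1>0}e_1\,d\mathbf e$. For even $d$ it is $r^2(A\log r+B)$, with $A=\frac12\int_{e_1>0}e_1^2\,d\mathbf e$ and $B=\int_{e_1>0}\beta(e_1)\,d\mathbf e$. In both cases $A>0$, and polar coordinates give

$$I=\int_0^\infty \ell(r)\,r^{2k}M_{\triangle^kf}(r)\,\frac{dr}{r},\qquad \ell(r)=\begin{cases}A&(d\text{ odd}),\\ A\log r+B&(d\text{ even}).\end{cases}\tag{3}$$

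*Step 2: express the Laplacians through $D$.* For $h\in C^2(\mathcal R^d)$, the divergence theorem on the ball of radius $r$ about $\mathbf x$ reads

$$r^{d-1}M_h'(r)=\int_0^r s^{d-1}M_{\triangle h}(s)\,ds .$$

Differentiating and multiplying by $r^{3-d}$, we obtain

$$r^2M_{\triangle h}=r^2M_h''+(d-1)\,rM_h'=D(D+d-2)M_h.\tag{4}$$

Take $h=\triangle^jf$ with $0\le j<k$, multiply by $r^{2j}$, and use (1):

$$r^{2j+2}M_{\triangle^{j+1}f}=(D-2j)(D-2j+d-2)\big(r^{2j}M_{\triangle^jf}\big).$$

Hence

$$r^{2k}M_{\triangle^kf}=P(D)M_f,\qquad P(\lambda)=\prod_{j=0}^{k-1}(\lambda-2j)(\lambda-2j+d-2).\tag{5}$$

*Step 3: count the zero roots.* At $\lambda=0$, the factor $\lambda-2j$ vanishes only for $j=0$. The factor $\lambda-2j+d-2$ vanishes only for $j=\frac d2-1$, which is an index of the product exactly when $d$ is even. So $P(\lambda)=\lambda^mQ(\lambda)$ with $Q(0)\neq0$, where $m=1$ for odd $d$ and $m=2$ for even $d$.

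Put $g=Q(D)M_f$. Since $f\in C^{2k}$ and $\deg Q=2k-m$, the function $g$ belongs to $C^m[0,\infty)$. It has compact support, and (1) gives $g(0)=Q(0)\,\omega_df(\mathbf x)$. By (3), (5) and Proposition 1,

$$I=\int_0^\infty\ell(r)\,D^mg\,\frac{dr}{r}=(-1)^mA\,Q(0)\,\omega_d\,f(\mathbf x).\tag{6}$$

The coefficient of $f(\mathbf x)$ is nonzero and depends only on $d$. Take $a_d$ to be its reciprocal. □

The ingredients of this proof are classical. Step 1 averages plane waves over the sphere, as in John [7] and in [3, 8]. For even $d$, our $\beta$ is a truncation of the function of that name in [8]. Equation (4) is Darboux's equation for spherical means [7]. Writing the radial iterated Laplacian as a polynomial in $D=d/d(\log r)$ is standard in the study of polyharmonic equations (see, e.g., Farina and Ferrero [4]). Our contribution is to combine these facts so that the network integral becomes the integral of an exact derivative.

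### 3.2 The value of the constant

Theorem 1 needs only that the coefficient in (6) is nonzero, but its value is easy to read off. We use the convention $0!!=(-1)!!=1$.

For odd $d$, projection of the hemisphere shows that $A$ is the volume of the unit ball of $\mathcal R^{d-1}$. Thus

$$A=\frac{\pi^{k-1}}{(k-1)!},\qquad Q(0)=(-1)^k2^{k-1}(k-1)!\,(d-2)!!,\qquad\omega_d=\frac{2(2\pi)^{k-1}}{(d-2)!!}.$$

For even $d$, symmetry gives $\int_{S^{d-1}}e_1^2\,d\mathbf e=\omega_d/d$. Thus

$$A=\frac{\omega_d}{4d},\qquad Q(0)=(-1)^k\,2\,d!!\,(d-2)!!,\qquad\omega_d=\frac{(2\pi)^{d/2}}{(d-2)!!}.$$

Substitution in (6) yields

$$a_d=\frac{(-1)^{(d-1)/2}}{2(2\pi)^{d-1}}\quad(d\text{ odd}),\qquad a_d=\frac{2\,(-1)^{(d-2)/2}}{(2\pi)^{d}}\quad(d\text{ even}).$$

### 3.3 Functions without compact support

It is remarked in [8] that sufficiently fast decay can take the place of compact support, and such functions are the subject of [9]. Our proof covers this extension under a decay condition of the kind used there.

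**Theorem 2** *Let $f\in C^{2k_d}(\mathcal R^d)$ and $\varepsilon>0$. Suppose that, for $0\le j\le2k_d$, all partial derivatives of $f$ of order $j$ are $O(\|\mathbf y\|^{-j-\varepsilon})$ as $\|\mathbf y\|\to\infty$. Then (2) holds for every $\mathbf x$, with the same formula for $w_f$ and the same $a_d$.*

**Proof.** Compact support was used in two places.

The first was Fubini's theorem. Since $2k=d+m$, we now have $\triangle^kf(\mathbf y)=O(\|\mathbf y\|^{-d-m-\varepsilon})$. Also $|\alpha(t)|\le C(1+|t|)^{m-1+\varepsilon/2}$, so the integral defining $w_f$ converges absolutely. In Step 1, the integral of $|\alpha(\mathbf e\cdot\mathbf y+b)|$ with respect to $b$ is at most $C(1+\|\mathbf x-\mathbf y\|)^{m+\varepsilon/2}$. The triple integral of the absolute value is therefore bounded by a multiple of $\int_{\mathcal R^d}(1+\|\mathbf y\|)^{-d-\varepsilon/2}\,d\mathbf y$, which is finite.

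The second was the vanishing at infinity of the antiderivatives in Proposition 1. The hypothesis gives $r^jM_f^{(j)}(r)=O(r^{-\varepsilon})$ for $0\le j\le2k$. Both $g$ and $rg'$ are linear combinations of these functions, so the antiderivatives still tend to $0$. □

## 4 Discussion

The argument of [8] starts from the Green's function of the Laplacian and writes it as a distributional iterated Laplacian of a multiple of $\|\mathbf x\|$ or $\log\|\mathbf x\|$. Both facts are imported from [3]. It then moves the Laplacians across a convolution and expands the kernel in plane waves. For even $d$, a further Laplacian must be extracted from a singular plane wave and moved as well. Finally, unbounded plane waves are expanded in Heavisides.

In the proof above, the two expansions shrink to one application of Fubini's theorem to a bounded integrand. The remaining stages are replaced by the product formula (5) and Proposition 1. No Laplacian is applied to a singular function, and no ball is excised around a pole. Dimensions $1$ and $2$ need no separate treatment. The classical fact that the radial kernel of Step 1 is a multiple of a Green's function for $\triangle^k$ comes out as a consequence.

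The closest elementary argument known to us is the proof of the Cramér–Wold theorem by Lyons and Zumbrun [11]. They also integrate over half-spaces to reach the kernel $\|\mathbf x-\mathbf y\|$, which they invert in odd dimensions through the Green's function of the Laplacian. They handle even dimensions by embedding in $\mathcal R^{d+1}$. This suffices for their uniqueness theorem, which does not call for the logarithmic weight of Theorem 1.

Another route passes through Radon inversion and the Fourier slice theorem, as in Ongie, Willett, Soudry and Srebro [12] and He and Tian [5]. It presupposes Fourier inversion, itself a representation by plane waves. In [5, Proposition 2.1], the Heaviside weight is defined by a Fourier multiplier, and the target is recovered up to an additive constant. To reach Theorem 1 from there, one must still determine that constant and relate the multiplier to the half-space integrals.

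Formula (5) also explains why parity matters. The polynomial $P$ has a simple root at $0$ when $d$ is odd and a double root when $d$ is even. A constant $\ell$ recovers $g(0)$ from $Dg$, but it gives zero when integrated against $D^2g$. The logarithm in $\alpha$ supplies the term that recovers $g(0)$ in even dimensions.
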